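\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb{B}(#1;#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence proof of the forward-reflected-backward splitting method for nonconvex minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
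\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Wang and Wang that the forward-reflected-backward (FRB) method converges with finite length when its merit function has the generalized concave Kurdyka-\L ojasiewicz (KL) property. By moving the second variable of the merit function, we find a point with a small subgradient on every level that a step passes through. Integrating over these levels bounds the step by an increment of the exact modulus, and the bounds telescope. The usual recursion between consecutive steps and the uniformization lemma are not needed. The resulting length estimate is smaller than the original one, and it requires the KL property at only one cluster point.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49J52, 90C26; Secondary 26D10.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting, Kurdyka-\L ojasiewicz property, exact modulus, merit function, finite length, nonconvex optimization.

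\section{Introduction}

Consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
in which $f:\Rn\to\overline{\R}=(-\infty,\infty]$ is proper and lower semicontinuous (lsc), and $g:\Rn\to\R$ is differentiable with $L$-Lipschitz gradient, $L>0$. Malitsky and Tam~\cite{MT} introduced the \emph{forward-reflected-backward} (FRB) iteration
\[
x_{k+1}=(\Id+\lambda A)^{-1}\big(x_k-2\lambda B(x_k)+\lambda B(x_{k-1})\big)
\]
to find a zero of a sum $A+B$ of monotone operators. Wang and Wang~\cite{WW} applied it to~\eqref{problem} without any convexity. Their main result~\cite[Theorem 3.9]{WW} concerns the pairs $z_k=(x_{k+1},x_k)$ and the function $H(x,y)=F(x)+\frac{1}{4\lambda}\norm{x-y}^2$. It assumes that $(z_k)$ is bounded, that $\inf F>-\infty$, that $\lambda>0$ is less than both $\frac1{4L}$ and the prox-threshold of $f$, and that $H$ has the generalized concave KL property on the set of cluster points of $(z_k)$. It concludes that $z_k\to z^*=(x^*,x^*)$ with $0\in\partial F(x^*)$, and that for some $M>0$ and all large $i$,
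\begin{equation}\label{original}
\sum_{k=i}^\infty\norm{z_{k+1}-z_k}\leq\norm{z_i-z_{i-1}}+M\tilde\varphi\big(H(z_i)-H(z^*)\big),
\end{equation}
where $\tilde\varphi$ is the exact modulus of~\cite{WWmod}; see Definition~\ref{def: modulus}.

\emph{The purpose of this paper is to prove this theorem by a simpler argument, which also yields~\eqref{original} without the term $\norm{z_i-z_{i-1}}$ and with a smaller constant.}

The proof in~\cite{WW} and its Bregman extension~\cite{WWbreg} follow the standard KL scheme; see, e.g.,~\cite{ABS,BST,iPiano,BotCs}. (The variant in~\cite{WTOW} is analyzed through an envelope, hence with a different merit function.) In that scheme the KL inequality is applied at the iterate $z_k$. The subgradient there is controlled by the step that ends at $z_k$, while the next decrease of $H$ controls the step that starts there. One therefore obtains a nonlinear recursion between two steps, which must be linearized and solved. We avoid this mismatch by applying the inequality at points $(x_{k+1},y)$ with $y$ free. As $y$ varies, these points reach every level between $H(z_k)$ and $H(z_{k-1})$ while keeping a small subgradient, so each step can be estimated on its own.

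Estimating length by an increment of the desingularizing function is the argument of \L ojasiewicz and Kurdyka for gradient curves; see~\cite{Kur}. One-step versions are known for descent methods on analytic functions~\cite{AMA} and for the exact proximal point method~\cite{BDLM}; see also~\cite[Section 4]{LT}. Closest to our device is the work of Bonettini et al.~\cite{BPR,BOPR} on inexact methods. They apply the KL inequality to a quadratically augmented objective at an auxiliary point whose value lies between two consecutive merit values, but then go through the usual recursion~\cite[proof of Theorem 5]{BOPR}. Trapping the iterates near one cluster point is also classical~\cite{AMA,ABS}. What is new, to our knowledge, is to prescribe the level of the auxiliary point and thereby remove the recursion.

Section~\ref{sec: prelim} fixes the definitions. Section~\ref{sec: main} contains the proof and compares it with the known ones, and Section~\ref{sec: conclusion} concludes.

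\section{Notations and preliminaries}\label{sec: prelim}

All norms are Euclidean, including the one on $\Rn\times\Rn$. We write $\N=\{0,1,\ldots\}$, $\N^*=\{-1\}\cup\N$, $\BB{u}{\varepsilon}$ for an open ball, and $\Omega_\varepsilon=\{u:\dist(u,\Omega)<\varepsilon\}$. By convention $\dist(u,\emptyset)=\infty$, $1/\infty=0$ and $\sup\emptyset=0$.

Let $\Psi:\R^m\to\overline\R$ be proper and lsc, and let $\bar u\in\dom\Psi$. The Fr\'echet subdifferential $\hat\partial\Psi(\bar u)$ consists of those $v$ for which $\Psi(u)\geq\Psi(\bar u)+\ip{v}{u-\bar u}+o(\norm{u-\bar u})$. In particular, it contains $0$ when $\bar u$ is a minimizer. The limiting subdifferential $\partial\Psi(\bar u)\supseteq\hat\partial\Psi(\bar u)$ consists of the limits of $v_l\in\hat\partial\Psi(u_l)$ with $u_l\to\bar u$ and $\Psi(u_l)\to\Psi(\bar u)$. We use two textbook results.

\begin{fact}\label{fact}
(i) \emph{\cite[Exercise 8.8(c)]{RW}} If $q$ is continuously differentiable, then $\hat\partial(\Psi+q)=\hat\partial\Psi+\nabla q$ and $\partial(\Psi+q)=\partial\Psi+\nabla q$.

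(ii) \emph{\cite[Lemma 2.64]{BC}} If $\nabla g$ is $L$-Lipschitz, then $g(y)\leq g(x)+\ip{\nabla g(x)}{y-x}+\frac L2\norm{y-x}^2$ for all $x,y$.
\end{fact}

Given $\eta\in(0,\infty]$, let $\Phi_\eta$ be the set of strictly increasing $\varphi:[0,\eta)\to\R_+$ with $\varphi(0)=\varphi(0^+)=0$. The left derivative is written $\varphi'_-$.

\begin{defn}[\cite{WWmod}]\label{def: KL}
Let $\Psi\equiv\mu$ on a nonempty set $\Omega\subseteq\dom\partial\Psi$. Then $\Psi$ has the generalized concave KL property on $\Omega$ if, for some neighborhood $U$ of $\Omega$, some $\eta\in(0,\infty]$ and some concave $\varphi\in\Phi_\eta$,
\begin{equation}\label{KL}
\varphi'_-\big(\Psi(u)-\mu\big)\dist\big(0,\partial\Psi(u)\big)\geq1\quad\text{whenever }u\in U\text{ and }0<\Psi(u)-\mu<\eta.
\end{equation}
The property at a point $\bar u$ is the case $\Omega=\{\bar u\}$.
\end{defn}

The property on $\Omega$ clearly implies the property at each point of $\Omega$.

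\begin{defn}[\cite{WWmod}]\label{def: modulus}
Let~\eqref{KL} hold with $U=\Omega_\varepsilon$. The exact modulus of $\Psi$ on $\Omega$ with respect to $\varepsilon$ and $\eta$ is $\tilde\varphi(t)=\int_0^th(s)\,ds$ for $0\leq t<\eta$, where
\begin{equation}\label{h}
h(s)=\sup\big\{1/\dist\big(0,\partial\Psi(u)\big):u\in\Omega_\varepsilon,\ s\leq\Psi(u)-\mu<\eta\big\},\quad 0<s<\eta.
\end{equation}
\end{defn}

Both $h$ and $\varphi'_-$ are nonincreasing, so~\eqref{KL} gives $0\leq h\leq\varphi'_-$ and hence $\tilde\varphi\leq\varphi$. Thus $\tilde\varphi$ is finite and nondecreasing, and $\tilde\varphi(t)\to\tilde\varphi(0)=0$ as $t\to0^+$.

\section{Forward-reflected-backward splitting method for nonconvex problems}\label{sec: main}

Let $\lambda_f$ be the supremum of those $\lambda>0$ for which $f+\frac1{2\lambda}\norm{\cdot}^2$ is bounded below. As in~\cite{WW}, the standing assumptions are:
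\begin{itemize}
\item $f$ and $g$ are as in~\eqref{problem}, and $\lambda_f>0$.
\item The step-size satisfies $0<\lambda<\min\{\frac1{4L},\lambda_f\}$.
\end{itemize}
The set $\prox_{\lambda f}(x)$ of minimizers of $f+\frac1{2\lambda}\norm{\cdot-x}^2$ is then nonempty for every $x$~\cite[Theorem 1.25]{RW}, so the following method is well-defined.

\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{Forward-reflected-backward (FRB) splitting method}\\
1. Start from arbitrary $x_{-1},x_0\in\Rn$.\\
2. For $k\in\N$, set $w_k=2\nabla g(x_k)-\nabla g(x_{k-1})$ and choose $x_{k+1}\in\prox_{\lambda f}(x_k-\lambda w_k)$.}}
\end{center}

Expanding the square shows that $x_{k+1}$ minimizes
\[
m_k(x)=f(x)+\ip{w_k}{x-x_k}+\frac1{2\lambda}\norm{x-x_k}^2.
\]
We fix such a sequence, put $z_k=(x_{k+1},x_k)$ for $k\in\N^*$, and write $\omega(z_{-1})$ for the set of cluster points of $(z_k)_{k\in\N^*}$. We also set
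\[
a=\frac1{4\lambda}-L>0,\qquad b=2L+\frac2\lambda,\qquad M=\frac ba.
\]

\subsection{Basic properties}

\begin{defn}[FRB merit function \cite{WW}]
For $x,y\in\Rn$, let \[H(x,y)=F(x)+\frac1{4\lambda}\norm{x-y}^2.\]
\end{defn}

The function $H$ is proper and lsc, and $H(z_k)$ is finite for $k\in\N$ because $x_{k+1}\in\dom f$. If $p\in\partial F(x)$, then $(p,0)+\frac1{2\lambda}(x-y,y-x)\in\partial H(x,y)$ by Fact~\ref{fact}(i), so
\begin{equation}\label{subH}
\dist\big(0,\partial H(x,y)\big)\leq\norm{p}+\frac{\norm{x-y}}{\sqrt2\,\lambda}\quad\text{for every }y\in\Rn.
\end{equation}

We first record three consequences of the minimality of $x_{k+1}$. They are standard, and correspond to~\cite[Theorems 3.2, 3.5 and 3.6]{WW}.

\begin{lemma}\label{lem: basic}
The following statements hold:

(i) For $k\geq1$, $a\norm{z_k-z_{k-1}}^2\leq H(z_{k-1})-H(z_k)$.

(ii) For $k\geq1$, there is $p_k\in\hat\partial F(x_{k+1})$ with $\norm{p_k}\leq\big(2L+\frac1\lambda\big)\norm{z_k-z_{k-1}}$.

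(iii) Every $z^*\in\omega(z_{-1})$ has the form $(x^*,x^*)$ with $0\in\partial F(x^*)$, and $H(z_k)\downarrow H(z^*)\in\R$.
\end{lemma}

\begin{proof}
Let $d_k=\norm{x_{k+1}-x_k}$, so that $\norm{z_k-z_{k-1}}^2=d_k^2+d_{k-1}^2$.

(i) Adding Fact~\ref{fact}(ii) to the inequality $m_k(x_{k+1})\leq m_k(x_k)=f(x_k)$ gives
\begin{align*}
F(x_k)-F(x_{k+1})&\geq\Big(\frac1{2\lambda}-\frac L2\Big)d_k^2+\ip{\nabla g(x_k)-\nabla g(x_{k-1})}{x_{k+1}-x_k}\\
&\geq\Big(\frac1{2\lambda}-L\Big)d_k^2-\frac L2d_{k-1}^2.
\end{align*}
Add $\frac1{4\lambda}(d_{k-1}^2-d_k^2)$ to both sides to get $H(z_{k-1})-H(z_k)\geq ad_k^2+(a+\frac L2)d_{k-1}^2$.

(ii) Since $0\in\hat\partial m_k(x_{k+1})$, Fact~\ref{fact}(i) shows that $p_k=\nabla g(x_{k+1})-w_k-\frac1\lambda(x_{k+1}-x_k)$ belongs to $\hat\partial F(x_{k+1})$. Its norm is at most $Ld_k+Ld_{k-1}+\frac1\lambda d_k$.

(iii) Let $z_{k_l}\to z^*=(x^*,y^*)$. By (i) and lower semicontinuity, $H(z_k)$ decreases to a limit that is at least $H(z^*)>-\infty$. Hence $H(z^*)$ is finite and, by (i) again, $d_k\to0$. It follows that $y^*=x^*$, $p_k\to0$ and $w_{k_l}\to\nabla g(x^*)$. Now $m_{k_l}(x_{k_l+1})\leq m_{k_l}(x^*)$ yields $\limsup_l f(x_{k_l+1})\leq f(x^*)$. As $f$ is lsc, $F(x_{k_l+1})\to F(x^*)$. Therefore $H(z_{k_l})\to H(z^*)$, and $0\in\partial F(x^*)$ by the definition of $\partial F$.
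\end{proof}

We measure the $k$th step by the number $\delta_k\geq0$ defined through
\begin{equation}\label{delta}
a\delta_k^2=H(z_{k-1})-H(z_k),\quad k\geq1.
\end{equation}
By Lemma~\ref{lem: basic}(i), $\norm{x_{k+1}-x_k}\leq\norm{z_k-z_{k-1}}\leq\delta_k$. The next lemma is the key observation.

\begin{lemma}\label{lem: levels}
Let $k\geq1$ and $H(z_k)\leq t\leq H(z_{k-1})$. Then there is $u\in\Rn\times\Rn$ with
\[
H(u)=t,\qquad\dist\big(0,\partial H(u)\big)\leq b\delta_k,\qquad\norm{u-z_{k-1}}\leq4\delta_k.
\]
\end{lemma}

\begin{proof}
Take $u=(x_{k+1},y)$, where $y$ is any point with
\[
\norm{x_{k+1}-y}^2=\norm{x_{k+1}-x_k}^2+4\lambda\big(t-H(z_k)\big).
\]
Then $H(u)=t$, and $\norm{x_{k+1}-y}^2\leq(1+4\lambda a)\delta_k^2\leq2\delta_k^2$. The second claim follows from~\eqref{subH} with $p=p_k$, and the third from $\norm{u-z_{k-1}}\leq\norm{y-x_{k+1}}+\norm{x_{k+1}-x_k}+\norm{z_k-z_{k-1}}$.
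\end{proof}

\subsection{Convergence under the generalized concave KL property}

\begin{theorem}[Global convergence of FRB]\label{thm: main}
Suppose that $H$ has the generalized concave KL property at some $z^*\in\omega(z_{-1})$. This holds, in particular, if $(z_k)_{k\in\N^*}$ is bounded and $H$ has that property on $\omega(z_{-1})$. Then:

(i) The sequence $(z_k)_{k\in\N^*}$ has finite length, hence is Cauchy, and converges to $z^*$. More precisely, there are $k_0\in\N$ and $\varepsilon,\eta>0$ such that
\begin{equation}\label{length}
\sum_{k=i}^\infty\norm{z_{k+1}-z_k}\leq M\tilde\varphi\big(H(z_i)-H(z^*)\big)\quad\text{for all }i\geq k_0,
\end{equation}
where $\tilde\varphi\in\Phi_\eta$ is the exact modulus of $H$ on $\omega(z_{-1})$ with respect to $\varepsilon$ and $\eta$.

(ii) The sequence $(x_k)_{k\in\N^*}$ has finite length, and its limit $x^*$ satisfies $0\in\partial F(x^*)$.
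\end{theorem}

\begin{proof}
(i) Let~\eqref{KL} hold for $H$ with $\Omega=\{z^*\}$, $U=\BB{z^*}{\varepsilon}$ and $\eta$, where we may take $\eta\leq\varepsilon^2/(4\lambda)$. Let $h$ and $\tilde\varphi$ be given by Definition~\ref{def: modulus} for these data. By Lemma~\ref{lem: basic}(iii), $r_k=H(z_k)-H(z^*)$ decreases to $0$, so $\delta_k\to0$. For $k$ with $r_k<\eta$, put
\[
V_k=\norm{z_k-z^*}+M\tilde\varphi(r_k).
\]
As $z^*$ is a cluster point, there is $k_0\in\N$ with $r_{k_0}<\eta$, $V_{k_0}<\varepsilon/2$, and $4\delta_k<\varepsilon/2$ for all $k>k_0$.

Let $k>k_0$ and suppose that $V_{k-1}<\varepsilon/2$. For $s\in(r_k,r_{k-1})$, the point given by Lemma~\ref{lem: levels} with $t=H(z^*)+s$ lies in $\BB{z^*}{\varepsilon}$. Hence $1\leq b\delta_kh(s)$ by~\eqref{h}. Integrating over this interval, whose length is $a\delta_k^2$, gives $a\delta_k^2\leq b\delta_k\big(\tilde\varphi(r_{k-1})-\tilde\varphi(r_k)\big)$. Thus
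\begin{equation}\label{step}
\norm{z_k-z_{k-1}}\leq\delta_k\leq M\big(\tilde\varphi(r_{k-1})-\tilde\varphi(r_k)\big),
\end{equation}
which is also true when $\delta_k=0$. By the triangle inequality, \eqref{step} implies $V_k\leq V_{k-1}<\varepsilon/2$. So~\eqref{step} holds for all $k>k_0$ by induction, and summing it gives~\eqref{length}.

Having finite length, $(z_k)$ converges to its cluster point $z^*=(x^*,x^*)$. Thus $\omega(z_{-1})=\{z^*\}$, and $\tilde\varphi$ is the exact modulus on $\omega(z_{-1})$. To see that $\tilde\varphi\in\Phi_\eta$, let $0<s<\eta$ and take $y$ with $\norm{x^*-y}^2=4\lambda s<\varepsilon^2$. The point $(x^*,y)$ is admissible in~\eqref{h}, so $h(s)>0$ by~\eqref{subH} with $p=0$. Hence $\tilde\varphi$ is strictly increasing.

(ii) Combine (i), the inequality $\norm{x_{k+1}-x_k}\leq\norm{z_k-z_{k-1}}$, and Lemma~\ref{lem: basic}(iii).
\end{proof}

\begin{remark}[Comparison to the known result]
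Theorem~\ref{thm: main} contains~\cite[Theorem 3.9]{WW}, whether the KL hypothesis there is read setwise or pointwise. The merit function, the range of step-sizes and the exact modulus are the same, and~\eqref{length} implies~\eqref{original}. The constant obtained in~\cite{WW} is $\sqrt2\,(L+2/\lambda)/a$, which exceeds $M$ because $b<5/(2\lambda)<2\sqrt2/\lambda$. We did not use $\inf F>-\infty$, and boundedness served only to provide a cluster point.
\end{remark}

\begin{remark}[Comparison to the known proofs]
The standard scheme starts from the same facts as Lemma~\ref{lem: basic}. The saving comes afterwards, where Lemma~\ref{lem: levels} and one integration replace the following steps.

(i) \emph{The recursion.} After treating finite termination separately, the scheme combines the KL inequality at $z_k$ with the tangent inequality for a concave function to get
\[
\norm{z_{k+1}-z_k}^2\leq C\norm{z_k-z_{k-1}}\big(\varphi(r_k)-\varphi(r_{k+1})\big).
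\]
It then takes square roots, applies the arithmetic-geometric mean inequality, sums, and absorbs a shifted copy of the sum. The first term on the right of~\eqref{original} is left over from this absorption. Inequality~\eqref{step} telescopes as it stands.

(ii) \emph{The localization.} The proofs in~\cite{BST,WW,WWbreg} show that the cluster set is compact, that it attracts the sequence and that the merit function is constant on it, and then uniformize the KL property by a covering argument. Those in~\cite{ABS,iPiano} use one cluster point, but carry the summed recursion through an induction. Here the induction reduces to $V_k\leq V_{k-1}$.

(iii) \emph{The theory of the exact modulus.} To run (i) with $\tilde\varphi$, one must first show that $\tilde\varphi$ is concave and that its left derivative satisfies~\eqref{KL}; see~\cite[Lemma 3.8]{WW}, which is quoted from~\cite{WWmod}. We use only the definition of $h$ and the bound $h\leq\varphi'_-$.
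\end{remark}

Concavity entered the proof only to make $h$ integrable, so it can be dropped.

\begin{corollary}
Let $z^*\in\omega(z_{-1})$ and $\varepsilon,\eta>0$. Suppose that an integrable function $\psi:(0,\eta)\to(0,\infty)$ satisfies $\psi\big(H(u)-H(z^*)\big)\dist\big(0,\partial H(u)\big)\geq1$ for all $u\in\BB{z^*}{\varepsilon}$ with $0<H(u)-H(z^*)<\eta$. Then~\eqref{length} holds for some $k_0$ with $\int_0^t\psi(s)\,ds$ in place of $\tilde\varphi(t)$, and the conclusion of Theorem~\ref{thm: main}(ii) holds.
\end{corollary}

\begin{proof}
Repeat the derivation of~\eqref{length} with $\psi$ in place of $h$. The point given by Lemma~\ref{lem: levels} lies exactly on the level $H(z^*)+s$, so the hypothesis gives $1\leq b\delta_k\psi(s)$. The rest is unchanged.
\end{proof}

\section{Conclusion and future work}\label{sec: conclusion}

We derived the global convergence theorem for nonconvex FRB from the one-step estimate~\eqref{step}, obtained by integrating the KL inequality over the levels that the step passes through. Apart from Lemma~\ref{lem: basic}, the argument uses only the fact that the merit function is the objective plus a multiple of $\norm{x-y}^2$. Merit functions of this form also occur for inertial methods~\cite{iPiano,BotCs}, where we expect the same simplification. It would be interesting to know whether Lemma~\ref{lem: levels} has a counterpart for Bregman merit functions whose kernel is not strongly convex.

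\end{document}
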